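# PROPER BAYES MINIMAX ESTIMATION OF A CLASSICAL OR QUANTUM GAUSSIAN MEAN WITH ARBITRARY QUADRATIC LOSS

Claude

*Autonomous unpublished manuscript*

The $p$ means of a Gaussian system, whose coordinates need not commute, are to be estimated. All the means are unknown, the covariance matrix is known and positive definite, the loss is any positive definite quadratic form, and every measurement is permitted. For $p\ge5$ it is shown that a minimax procedure which is best for a given prior with finite second moment is itself proper Bayes. Hence admissible proper Bayes minimax procedures exist in every such model with $p\ge5$, and their risk functions are dense among those of all admissible minimax procedures. The ordinary normal model shows that the dimension and moment conditions of the main theorem cannot be relaxed.

*Key words and phrases.* Admissible, minimax, proper Bayes, restricted Bayes, quantum Gaussian shift model, quadratic loss.

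## 1. Introduction

Let $Y=(Y_1,\dots,Y_p)^t$ be a vector of observables with $Y_jY_k-Y_kY_j=i\Omega_{jk}$, where $\Omega$ is a real antisymmetric matrix of rank $2m$. Up to a linear change of coordinates, $Y$ consists of $p-2m$ ordinary random variables and $m$ position–momentum pairs. The unitary operators $W(\xi)=\exp(i\xi^tY)$ satisfy $W(\xi)W(\eta)=e^{-i\xi^t\Omega\eta/2}W(\xi+\eta)$, and their span is weak\* dense in the algebra $\mathcal A=L^\infty(R^{p-2m})\,\bar\otimes\,B(L^2(R^m))$. The system is in the Gaussian state $\rho_\theta$, the weak\* continuous functional on $\mathcal A$ with

$$\rho_\theta(W(\xi))=\exp\{i\xi^t\theta-\xi^tV\xi/2\}.$$

The mean $\theta\in R^p$ is unknown. The covariance matrix $V$ is known and positive definite, and obeys the uncertainty relation $\Lambda=V+i\Omega/2\ge0$.

A *procedure* is a measure $M$ on $R^p$ whose values are positive elements of $\mathcal A$, with $M(R^p)=1$. It specifies both the measurement and the use made of the result, and produces an estimate $Z$ with distribution $\rho_\theta(M(\cdot))$. Its risk is $R(\theta,M)=E_\theta(Z-\theta)^tQ(Z-\theta)$, with $Q$ positive definite. Write $r(\pi,M)=\int R(\theta,M)\,d\pi$. The procedure is *proper Bayes* if, for some finite nonzero measure $\pi$, it minimizes $r(\pi,\cdot)$ over all procedures. When $\Omega=0$, procedures are the randomized estimators of a normal mean. Models with $\Omega\ne0$ describe optical signals, and are the local limits of quantum state estimation (Kahn and Guţă (2009), Gill and Guţă (2013)).

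For $\Omega=0$ and $p\ge5$, proper Bayes minimax estimators were found by Strawderman (1971) when $Q=V^{-1}$, and by Berger (1976) for all $Q$ and $V$. Further families appear in Fourdrinier, Strawderman and Wells (1998) and Bhagwat, Strawderman and George (2026). Berger (1976) also raised the question of which minimax estimator to use. Berger (1982) and Tan (2015) approach it by seeking small Bayes risk within particular families. The unrestricted question is the boundary case of the restricted Bayes problem of Hodges and Lehmann (1952); see also Bickel (1983). If the risk may exceed the minimax value by $\varepsilon>0$, a Lagrange multiplier argument yields a prior of mass $O(1/\varepsilon)$. That bound says nothing at $\varepsilon=0$.

For $\Omega\ne0$, the minimax value and the Bayes procedures for Gaussian priors are known (Holevo (1982), Gill and Guţă (2013)). Salmon, Strelchuk and Arvidsson-Shukur (2024) improve on the standard procedure by applying an estimator of Berger's form to its outcome, with the measurement held fixed. The classical constructions rest on a formula for the posterior mean. No comparable formula is known for the Bayes measurement of several noncommuting parameters under a general prior; see Albarelli, Branford and Rubio (2025).

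Theorem 2 below treats all $V$, $\Omega$ and $Q$ together. It shows that for $p\ge5$ the best minimax procedure, for any prior with finite second moment, is proper Bayes. The proof computes no Bayes procedure. It bounds the mass of the Lagrange multiplier uniformly in $\varepsilon$, by perturbing the unknown optimal measurement toward one of Berger's estimators. The coefficient of the mass in the resulting inequality is $p(p-4)$, whatever the three matrices are.

## 2. The class of minimax procedures

Multiplying $Y$, $\theta$ and $Z$ by $Q^{1/2}$ gives a model of the same kind with $Q=I$, and this is assumed from now on. The letter $C$ denotes constants depending only on $V$ and $\Omega$. The mass of a measure $\pi$ is $|\pi|$, and $M(g)$ means $\int g\,dM$. Define

$$\Gamma=|i\Omega/2|=\tfrac12(\Omega^t\Omega)^{1/2},\qquad \Sigma=V+\Gamma,\qquad c=\operatorname{tr}\Sigma,\qquad \|x\|^2=x^t\Sigma^{-2}x .$$

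Holevo's procedure $H$ adjoins an independent centered Gaussian system $Y'$, with commutator matrix $-\Omega$ and covariance $\Gamma$, and measures the commuting observables $Y+Y'$. Thus

$$\int e^{i\xi^tx}H(dx)=e^{-\xi^t\Gamma\xi/2}\,W(\xi).\tag{1}$$

Its outcome, always denoted by $X$, is $N(\theta,\Sigma)$, and its risk is $c$. The simplest estimators of Berger (1976) are

$$\delta_a(X)=X-a\,\Sigma^{-1}X/\|X\|^2.\tag{2}$$

For a given procedure, write $R(\theta)$ for the risk, $b(\theta)=E_\theta Z-\theta$ for the bias, and $Db$ for the Jacobian of $b$. Put $G(\theta)=E_\theta(Z-\theta)(Z-\theta)^t$ and

$$F_\theta(\zeta)=E_{\theta+\zeta}|Z-\theta|^2=R(\theta+\zeta)+2\zeta^tb(\theta+\zeta)+\zeta^t\zeta.\tag{3}$$

**LEMMA 1.** *For $A\in\mathcal A$, the function $\theta\mapsto\rho_\theta(A)$ has an entire extension, and for real $\xi$,*

$$\rho_\theta(AW(\xi))=\rho_\theta(W(\xi))\,\rho_{\theta+i\Lambda\xi}(A),\qquad \rho_\theta(W(\xi)^*AW(\xi))=\rho_{\theta-\Omega\xi}(A).\tag{4}$$

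*If $R$ is bounded, then $b$, $R$ and $F_\theta$ have entire extensions. If $R\le c+1$, the derivatives of order at most three of $b$ and $R$ on $R^p$, and of $F_\theta$ on the complex unit ball, are bounded by $C$.*

PROOF. Represent $\rho_\theta(A)$ as $\langle\psi,A\psi\rangle$, the inner product being linear on the right. For imaginary $\beta$ let $e(\beta)=\exp\{\beta^t(Y-\theta)\}\psi$. Then

$$\langle e(\bar\alpha),e(\beta)\rangle=k(\alpha,\beta)=\exp\{\alpha^tV\alpha/2+\beta^tV\beta/2+\alpha^t\Lambda\beta\}.$$

Apart from scalar factors, these are the inner products of exponential vectors in a Fock space. Hence $e(\cdot)$ extends to an entire function. The multiplication rule for $W$ and analytic continuation give

$$\langle e(\bar\alpha),Ae(\beta)\rangle=k(\alpha,\beta)\,\rho_{\theta+\Lambda^t\alpha+\Lambda\beta}(A)\tag{5}$$

when $A=W(\xi)$. For general $A$, define $\rho_{\theta+\zeta}(A)$ by (5) with $\alpha=\beta=V^{-1}\zeta/2$. Weak\* continuous functionals which agree on all $W(\xi)$ are equal. The definition is therefore consistent, and (5) holds for all $A$, $\alpha$, $\beta$. Both parts of (4) are special cases.

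For $A\ge0$, real $y$, and $\eta=V^{-1}y/2$, the Cauchy–Schwarz inequality applied to (5) with $\alpha=\beta=i\eta$ gives

$$|\rho_{\theta+iy}(A)|\le\tfrac12e^{y^tV^{-1}y/2}\{\rho_{\theta+\Omega\eta}(A)+\rho_{\theta-\Omega\eta}(A)\}.$$

So if $R$ is bounded, the integral of $1+|z-\theta|^2$ against the total variation of $\rho_{\theta+\zeta}(M(dz))$ is bounded on bounded sets of complex $\zeta$. The bound is uniform in $\theta$, and depends on $M$ only through $\sup R$. Truncate the integrals defining $F_\theta(\zeta)$ and $b(\theta+\zeta)$ to $|z|\le n$, and let $n\to\infty$. Vitali's theorem, Cauchy's estimates and (3) give the remaining assertions. □

The first inequality of the next lemma is the right logarithmic derivative bound of Yuen and Lax (1973), in a form allowing bias.

**LEMMA 2.** *Suppose that $R$ is bounded, and let $J=I+Db$. Then*

$$G\ge bb^t+J\Lambda J^t,\qquad R\ge c+|b|^2+2\operatorname{div}(\Sigma b).\tag{6}$$

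*If $f\ge0$ is smooth and integrable, and $\mathcal I(f)=\int_{f>0}|\Sigma\nabla f|^2/f$ is finite, then*

$$\int(\tfrac12|b|^2+c-R)f\le2\,\mathcal I(f).\tag{7}$$

PROOF. By Naimark's theorem, $M$ is the compression, by an isometry $U$, of the joint spectral measure of commuting self-adjoint operators $Z_1,\dots,Z_p$. Let $u_j=(Z_j-E_\theta Z_j)U\psi$ and $v_k=U(Y_k-\theta_k)\psi$. Differentiating (5) gives

$$\langle\psi,A(Y_k-\theta_k)\psi\rangle=\sum_l\partial_l\rho_\theta(A)\Lambda_{lk}.$$

Apply this to truncations of $M(z_j)$ and pass to the limit, to obtain $\langle u_j,v_k\rangle=(J\Lambda)_{jk}$. Also $\langle v_j,v_k\rangle=\Lambda_{jk}$. The Gram matrix of the vectors $u_j-\sum_kJ_{jk}v_k$ is therefore $G-bb^t-J\Lambda J^t$, which proves the first inequality.

Let $S=\operatorname{sign}(i\Omega)$. This matrix is Hermitian and purely imaginary, $I+S\ge0$, and $\operatorname{Re}\{\Lambda(I+S)\}=\Sigma$. Hence

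$$R-|b|^2=\operatorname{tr}\{(I+S)(G-bb^t)\}\ge\operatorname{tr}\{(I+S)J\Lambda J^t\}\ge c+2\operatorname{tr}(\Sigma\,Db),$$

where the last step drops a nonnegative term quadratic in $Db$. Finally, integration by parts gives

$$\int(|b|^2+c-R)f\le2\int b^t\Sigma\nabla f\le\tfrac12\int|b|^2f+2\mathcal I(f).\qquad\square$$

The minimaxity of $H$ is known. Its admissibility is decided by the information inequality method used by Stein (1956).

**THEOREM 1.** *The procedure $H$ is minimax. It is admissible if and only if $p\le2$.*

PROOF. Taking for $f$ normal densities of increasing variance in (7) shows that $\sup R\ge c$ for every procedure. If $p\le2$, there are smooth compactly supported functions $\chi$, equal to one on any given ball, with $\mathcal I(\chi^2)=4\int|\Sigma\nabla\chi|^2$ arbitrarily small. Then (7) shows that $R\le c$ forces $R\equiv c$. If $p\ge3$, the estimator $\delta_{p-2}(X)$ has risk $c-(p-2)^2E_\theta\|X\|^{-2}$. □

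The minimax procedures are thus those with $R\le c$. The next lemma controls the quantity

$$\Delta(\theta)=|Db(\theta)|+|\nabla^2R(\theta)|+|G(\theta)-\Sigma|,$$

which vanishes for $H$.

**LEMMA 3.** *For each $\eta>0$ there is a constant $C_\eta$ such that, if $0\le\varepsilon\le1$ and $R\le c+\varepsilon$, then for all $\theta$,*

$$\Delta(\theta)\le\eta+C_\eta\big\{\varepsilon+E_\theta[\tfrac12|b(X)|^2+c+\varepsilon-R(X)]\big\}.$$

PROOF. By Lemma 1, $\Delta\le C$. If the assertion fails, there are procedures $M_n$, numbers $\varepsilon_n$ and points $\theta_n$ for which $\Delta_n(\theta_n)>\eta$ and the expression in braces tends to zero. Then $b_n(\theta_n+\cdot)\to0$ and $R_n(\theta_n+\cdot)\to c$ locally in $L^1$. By the bounds on third derivatives, the convergence holds locally in $C^2$. Along a subsequence, $G_n(\theta_n)$ tends to a real symmetric matrix $G$ of trace $c$, and $G\ge\Lambda$ by (6). A contradiction follows once it is shown that $G=\Sigma$.

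Put $D=G-V$ and $A=i\Omega/2$. Then $D\ge A$, and complex conjugation gives $D\ge-A$. Work in an orthonormal eigenbasis of $A$, with eigenvalues $a_j$. Then $D_{jj}\ge|a_j|$, and equality holds because $\operatorname{tr}D=\operatorname{tr}|A|$. For each $j$, one of the nonnegative matrices $D\pm A$ thus has a zero $j$th diagonal entry, and hence a zero $j$th row. So $D=|A|=\Gamma$. □

Call a procedure *tame* if its risk is bounded and $\limsup_{|\theta|\to\infty}R(\theta)\le c$.

**LEMMA 4.**

(a) *Every sequence of procedures has a subsequence $M_n$ for which some procedure $M$ satisfies $R(\theta,M)\le\liminf R(\theta,M_n)$ for all $\theta$.*

(b) *For finite $\pi$, the infimum of $r(\pi,M)$ over tame procedures equals the infimum over all procedures.*

PROOF. (a) The predual of $\mathcal A$ is separable. Along a subsequence, therefore, $M_n(g)$ converges weak\* for every continuous $g$ on $R^p\cup\{\infty\}$. The limit is given by a measure $M$ on that space. The loss, set equal to $\infty$ at $\infty$, is an increasing limit of bounded continuous functions, and the inequality follows. Now move $M(\{\infty\})$ to the origin. This alters the risk only where it was infinite.

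(b) Suppose $r(\pi,M)<\infty$. Let $M'$ be $M$ followed by projection onto the ball of radius $2n$. Let $\chi(x)=\min\{1,(2-|x|/n)_+\}$ and $K=H(\chi^2)^{1/2}$, and define the procedure

$$M_n(dz)=KM'(dz)K+\{1-\chi(z)^2\}H(dz).$$

The second term contributes at most $c$ to the risk, and for fixed $\theta$ its contribution tends to zero as $n\to\infty$.

Kadison's inequality $H(\chi)^2\le H(\chi^2)$ and the operator monotonicity of the square root give $K\ge H(\chi)$. Consequently

$$\rho_\theta\big((K-\chi(\theta))^2\big)\le E_\theta\{\chi(X)-\chi(\theta)\}^2=:d_n(\theta)^2 .$$

The map $A\mapsto\{\int|z-\theta|^2\rho_\theta(A^*M'(dz)A)\}^{1/2}$ is a seminorm. So the square root of the first term's contribution is at most

$$\chi(\theta)R(\theta,M')^{1/2}+(2n+|\theta|)\,d_n(\theta).$$

Where $\chi(\theta)>0$, one has $R(\theta,M')\le\min\{R(\theta,M),16n^2\}$. Moreover:

- $d_n^2\le c/n^2$ everywhere;
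- $d_n^2\le P_\theta(|X-\theta|>|\theta|/2)$ for $|\theta|>4n$;
- $d_n^2\le P_\theta(|X|>n)$ for $|\theta|\le n$.

Hence $(2n+|\theta|)d_n$ is at most $6c^{1/2}$, and tends to zero when either of $n$, $|\theta|$ tends to infinity with the other fixed. Thus $M_n$ is tame, $R(\theta,M_n)\le2R(\theta,M)+C$, and $\limsup_nR(\theta,M_n)\le R(\theta,M)$. Fatou's lemma gives $\limsup r(\pi,M_n)\le r(\pi,M)$. □

## 3. Proper Bayes minimax procedures

Given a probability measure $\pi_0$, call a procedure *best minimax for $\pi_0$* if it minimizes $r(\pi_0,\cdot)$ among minimax procedures. Such a procedure exists, by Lemma 4(a) and Fatou's lemma.

**THEOREM 2.** *Let $p\ge5$, with $V$, $\Omega$ and $Q$ as in Section 1.*

(a) *If $\pi_0$ has a finite second moment, there is a measure $\mu$ with*

$$|\mu|\le C\int(1+|\theta|^2)\,d\pi_0\tag{8}$$

*and the following property. A minimax procedure is best minimax for $\pi_0$ if and only if it is Bayes for $\pi_0+\mu$ and its risk equals $c$ almost everywhere $(\mu)$.*

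(b) *There is an admissible minimax procedure which is Bayes for a proper prior with support $R^p$.*

(c) *For every minimax $M$, there are admissible proper Bayes minimax procedures $M_n$ such that $\{R(\theta,M_n)-R(\theta,M)\}_+\to0$ uniformly on compact sets. If $M$ is admissible, then $R(\theta,M_n)\to R(\theta,M)$ uniformly on compact sets.*

PROOF. Part (a) is proved in four steps. For $\varepsilon\ge0$ let

$$v(\varepsilon)=\inf\{r(\pi_0,M):R(\cdot,M)\le c+\varepsilon\}.$$

By Lemma 4(a) the infimum is attained, and $v(\varepsilon)\to v(0)$ as $\varepsilon\downarrow0$. Call a finite measure $\mu$ a *multiplier for $\varepsilon$* if

$$r(\pi_0,M)+\int\{R(\theta,M)-c-\varepsilon\}\,d\mu\ge v(\varepsilon)\quad\text{for all }M.\tag{9}$$

Substituting in (9) a procedure which attains $v(\varepsilon)$ shows that its risk equals $c+\varepsilon$ almost everywhere $(\mu)$. It also shows that the procedure is Bayes for $\pi_0+\mu$, with Bayes risk $v(\varepsilon)+(c+\varepsilon)|\mu|$. Conversely, a procedure with these two properties has $r(\pi_0,M)=v(\varepsilon)$, as in Hodges and Lehmann (1952). It is therefore enough to find a multiplier for $0$ satisfying (8).

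*Step 1. Multipliers for positive $\varepsilon$.* First note a closure property. Suppose that $\varepsilon_n\to\varepsilon\ge0$, that $v_n\to v(\varepsilon)$, and that $|\mu_n|$ is bounded. Suppose also that (9) holds for tame $M$ with $(\mu_n,\varepsilon_n,v_n)$ in place of $(\mu,\varepsilon,v(\varepsilon))$. Then every vague limit point $\mu$ of the $\mu_n$ is a multiplier for $\varepsilon$.

Indeed, for tame $M$ the function $R-c-\varepsilon$ is bounded and continuous, and its positive part vanishes at infinity. Its integral is thus upper semicontinuous along a vaguely convergent sequence of bounded mass. This gives (9) for tame $M$, and Lemma 4(b) extends it to all $M$.

Now fix $\varepsilon>0$. Let $\Theta_n$ be finite sets increasing to a dense subset of $R^p$, and define $v_n$ like $v(\varepsilon)$, but with the constraint imposed only on $\Theta_n$. Risk functions are lower semicontinuous, being suprema of the continuous risks for truncated losses. Lemma 4(a) therefore gives $v_n\to v(\varepsilon)$. Procedures form a convex set, and $H$ satisfies the finitely many constraints strictly. The Lagrange multiplier theorem thus supplies measures $\mu_n$ on $\Theta_n$ satisfying (9) for tame $M$, with $v_n$ on the right. Taking $M=H$ shows that $|\mu_n|\le c/\varepsilon$. By the closure property, a multiplier $\mu$ for $\varepsilon$ exists.

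In Steps 2 and 3, $\varepsilon\in(0,1]$ is fixed, $\pi=\pi_0+\mu$, and $M$ attains $v(\varepsilon)$. The symbols $R$, $b$, $G$, $F_\theta$ and $\Delta$ refer to $M$.

*Step 2. Two consequences of the Bayes property.* For small $\tau>0$ define the trigonometric polynomial

$$w(x)=2\tau^{-2}\sum_{j=1}^p\big\{1-\cos\big(\tau(\Sigma^{-1}x)_j\big)\big\}.$$

It satisfies

$$0\le w\le\|x\|^2,\qquad|\nabla w|\le C|x|,\qquad|\nabla^2w|\le C,\qquad|\nabla^3w|\le C\tau.\tag{10}$$

As $\tau\to0$, it tends to $\|x\|^2$ locally in $C^2$.

Replacing $Z$ by $Z+sV\nabla w(Z)$ cannot lower the Bayes risk, for either sign of $s$. Since $\nabla w$ is bounded for fixed $\tau$, it follows that

$$\int E_\theta[(Z-\theta)^tV\nabla w(Z)]\,d\pi=0.\tag{11}$$

The second perturbation changes the measurement, in the manner of the optimality conditions of Holevo (1973). Let $T=H(w)$, and let $H_w$ be the image of the measure $w(x)H(dx)$ under the map $\delta_p$ of (2). For small $s>0$ put $K_s=(1-sT)^{1/2}$. Then

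$$M_s(dz)=K_sM(dz)K_s+sH_w(dz)$$

is a procedure.

To expand its risk, use the seminorm $q_\theta(A)=\{\int|z-\theta|^2\rho_\theta(A^*M(dz)A)\}^{1/2}$, which is lower semicontinuous in the operator norm. By the second part of (4), $q_\theta(W(\xi))\le C(1+|\xi|)$. By (1), $T^j$ is a linear combination of operators $W(\xi)$ with $|\xi|\le Cj$. The absolute values of its coefficients sum to at most $(4p/\tau^2)^j$. The binomial series then gives $q_\theta(K_s-1+sT/2)=O(s^2)$. Hence, for fixed $\tau$ and uniformly in $\theta$,

$$R(\theta,M_s)=R(\theta)+s\{\Phi(\theta)-\Psi(\theta)\}+O(s^2),$$

where

$$\Phi(\theta)=E_\theta\big[w(X)\,|\delta_p(X)-\theta|^2\big],\qquad\Psi(\theta)=\operatorname{Re}\int|z-\theta|^2\rho_\theta(M(dz)T).$$

Since $M$ is Bayes for $\pi$,

$$\int(\Phi-\Psi)\,d\pi\ge0.\tag{12}$$

*Step 3. The limit as $\tau\to0$.* Normal integration by parts gives

$$\Phi(\theta)-cE_\theta w(X)=E_\theta\Big[\operatorname{tr}(\Sigma^2\nabla^2w)-2p\,\frac{(p-2)w+X^t\nabla w}{\|X\|^2}+p^2\frac{w}{\|X\|^2}\Big],\tag{13}$$

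with $w$ and its derivatives evaluated at $X$. By (10), this is bounded uniformly in $\theta$ and $\tau$. It tends to $2p-p^2$ as $\tau\to0$.

By (1) and (4), the term $e^{i\xi^tx}$ of $w$ contributes

$$E_\theta[e^{i\xi^tX}]\,F_\theta(i\Lambda\xi)$$

to the integral defining $\Psi$. By (3), the gradient of $F_\theta$ at zero is $\nabla R+2b$, and its Hessian there is

$$B=2I+\nabla^2R+2(Db+Db^t).$$

The frequencies of $w$ are $O(\tau)$, and its coefficients are $O(\tau^{-2})$. Expand $F_\theta$ to second order, bounding the remainder by Lemma 1. Since $E_\theta\nabla w(X)=\nabla w(\theta)+O(\tau)$ by (10), the result is

$$\Psi(\theta)=R(\theta)E_\theta w(X)+(\nabla R+2b)^tV\nabla w(\theta)+\tfrac12\operatorname{Re}\operatorname{tr}\{\Lambda^tB\Lambda\,E_\theta\nabla^2w(X)\}+O(\tau),\tag{14}$$

uniformly in $\theta$.

The terms of $\Phi-\Psi$ which are not uniformly bounded are treated as follows. At almost every point $(\mu)$, the risk takes its maximum value $c+\varepsilon$, so $c-R<0$ and $\nabla R=0$ there. By (10) and Lemma 1, therefore,

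$$\int\{(c-R)E_\theta w(X)-\nabla R^{\,t}V\nabla w(\theta)\}\,d\pi\le C\int(1+|\theta|^2)\,d\pi_0.\tag{15}$$

For the bias term, (11) gives

$$-\int b^tV\nabla w(\theta)\,d\pi=\int E_\theta\big[(Z-\theta)^tV\{\nabla w(Z)-\nabla w(\theta)\}\big]d\pi\ \longrightarrow\ 2\int\operatorname{tr}(V\Sigma^{-2}G)\,d\pi.\tag{16}$$

Here the expression in square brackets is dominated by $C|Z-\theta|^2$. No moment of $\mu$ has been used. Inserting (13)–(16) in (12) and letting $\tau\to0$ yields

$$0\le C\int(1+|\theta|^2)\,d\pi_0+\int\big[2p-p^2+4\operatorname{tr}(V\Sigma^{-2}G)-\operatorname{Re}\operatorname{tr}(\Lambda^tB\Lambda\Sigma^{-2})\big]\,d\pi .$$

Replacing $G$ by $\Sigma$ and $B$ by $2I$ changes the last integrand by at most $C\Delta$. Also

$$\operatorname{Re}\,\Lambda^t\Lambda=V^2-\Gamma^2=V\Sigma+\Sigma V-\Sigma^2 .$$

After the replacement, the integrand therefore equals

$$2p-p^2+4\operatorname{tr}(V\Sigma^{-1})-2\{2\operatorname{tr}(V\Sigma^{-1})-p\}=-p(p-4).$$

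Thus, with $C_1$ depending only on $V$ and $\Omega$,

$$p(p-4)\,|\pi|\le C_1\int(1+|\theta|^2)\,d\pi_0+C_1\int\Delta\,d\pi.\tag{17}$$

*Step 4. A bound uniform in $\varepsilon$.* Let $f$ be the convolution of $\pi$ with the $N(0,\Sigma)$ density. The posterior mean given $X$ is $X+\Sigma\nabla f(X)/f(X)$, and its Bayes risk is $c|\pi|-\mathcal I(f)$ (the identity of Brown (1971)). The Bayes risk of $M$ is no larger than this, and is at least $c|\mu|=c|\pi|-c$. Hence $\mathcal I(f)\le c$.

Integrating Lemma 3 against $\pi$ and using (7) now gives

$$\int\Delta\,d\pi\le\eta|\pi|+C_\eta(2\varepsilon|\pi|+2c).$$

Take $\eta=1/C_1$, and let $\varepsilon$ be so small that $2C_1C_\eta\varepsilon\le1$. Since $p(p-4)\ge5$, inequality (17) implies

$$3|\pi|\le C_1\int(1+|\theta|^2)\,d\pi_0+2cC_1C_\eta .$$

So (8) holds for the multipliers belonging to all small $\varepsilon$. The closure property of Step 1, with $\varepsilon_n\downarrow0$ and $v_n=v(\varepsilon_n)$, gives a multiplier for $0$ satisfying (8). This proves (a).

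For (b), take $\pi_0$ standard normal and $M$ best minimax for it. By (a), $M$ is Bayes for a finite measure with full support. A procedure whose risk nowhere exceeds that of $M$ is minimax, so it has the same risk almost everywhere. The two risks are continuous and therefore identical. Hence $M$ is admissible.

For (c), use Lemma 4(a) to choose $M_n$ minimizing

$$\max_{\theta\in\Theta_n}\{R(\theta,M')-R(\theta,M)\}$$

over minimax $M'$. Call the minimum $d$; clearly $d\le0$. The vectors of risk differences on $\Theta_n$ form a convex set disjoint from $\{y:\max y_j<d\}$. Separation gives a probability measure $\pi_0$ on $\Theta_n$ such that $r(\pi_0,M')-r(\pi_0,M)\ge d$ for all minimax $M'$. Thus $M_n$ is best minimax for $\pi_0$, and is proper Bayes by (a).

Among procedures whose risk nowhere exceeds that of $M_n$, choose one minimizing the risk integrated against the standard normal law, and rename it $M_n$. It is still minimax and proper Bayes, and it is admissible as in (b).

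Now $R(\cdot,M_n)\le R(\cdot,M)$ on $\Theta_n$, and all these risks are uniformly Lipschitz by Lemma 1. The first assertion of (c) follows. If $R_\infty$ is a locally uniform limit point of the $R(\cdot,M_n)$, Lemma 4(a) gives a procedure $M^*$ with $R(\cdot,M^*)\le R_\infty\le R(\cdot,M)$. For admissible $M$ these must be equalities, which proves the second assertion. □

## 4. The dimension and moment conditions

Parts (a) and (b) of the next theorem show that both hypotheses of Theorem 2(a) are needed. For $Q=V^{-1}$, the nonexistence in part (a) goes back to Brown (1971) and Strawderman (1972). Part (c) shows that this nonexistence does not extend to all quantum models.

**THEOREM 3.**

(a) *If $\Omega=0$ and $p\le4$, no minimax procedure is proper Bayes.*

(b) *Let $\Omega=0$ and $p\ge5$, and let $g\ge0$ be continuous with $g(\theta)=o(|\theta|^2)$. There is a probability measure $\pi_0$ with $\int g\,d\pi_0<\infty$ such that no finite measure $\pi\ge\pi_0$ has a minimax Bayes procedure.*

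(c) *For two position–momentum pairs with $V=I/2$ and $Q=I$, so that $p=c=4$, there is a procedure with risk $4(1-e^{-|\theta|^2/2})$. It is minimax, and is Bayes for the unit mass at the origin.*

PROOF. Let $\Omega=0$, and suppose that a finite nonzero $\pi$, with marginal density $f$, has a minimax Bayes procedure. That procedure is $X+\Sigma\nabla\log f(X)$. Put

$$u(\theta)=\exp\{\tfrac12E_\theta\log f(X)\}.$$

This is smooth and positive, since $|\log f|$ grows at most quadratically. The bias is $b=2\Sigma\nabla\log u$, so (6) gives

$$4\operatorname{tr}(\Sigma^2\nabla^2u)/u=|b|^2+2\operatorname{div}(\Sigma b)\le0 .$$

Thus $u$ is superharmonic in the variable $y=\Sigma^{-1}\theta$. By Jensen's inequality, $\int u^2\,d\theta\le|\pi|$. A positive superharmonic function is constant if $p\le2$, and is at least a positive multiple of $(1+|y|)^{2-p}$ if $p\ge3$. It cannot be square integrable for $p\le4$, and (a) follows.

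For (b), let $\kappa$ denote positive constants depending only on $V$. For large $L$, let $y_j$ run through the points of the cubic lattice of spacing $L^{2/p}$ in the ball $|y|\le L$. Their number is of order $L^{p-2}$. The function

$$U(y)=\sum_j\min\{1,|y-y_j|^{2-p}\}$$

is at least $\kappa$ on that ball. Comparison with an integral shows that $U\le C$ everywhere.

Suppose that $\pi$ has mass at least $a$ at each point $\Sigma y_j$. By its definition, $u\ge\kappa a^{1/2}$ on the unit balls about the $y_j$. Off those balls $U$ is harmonic, and it vanishes at infinity. The minimum principle gives $u\ge\kappa a^{1/2}U$, and hence $|\pi|\ge\kappa aL^p$.

On the other hand, the integral of $1+g$ against these point masses is $a\cdot o(L^p)$. For each $n\ge1$, take $a=nL^{-p}$, with $L$ so large that this integral is at most $2^{-n}$. Let $\pi_0$ be the normalized sum of the resulting measures. Any $\pi\ge\pi_0$ with a minimax Bayes procedure would then have $|\pi|\ge\kappa n$ for every $n$. This proves (b).

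For (c), identify $\theta/\sqrt2$ with $a\in\mathbb C^2$, and rescale estimates in the same way. In the Fock basis $e_n$, $n=(n_1,n_2)$, the state is given by the vector $e^{-|a|^2/2}\sum_n a^ne_n/\sqrt{n!}$, and

$$\langle e_n,H(dx)e_l\rangle=x^n\bar x^{\,l}\,\gamma(dx)/\sqrt{n!\,l!},$$

where $\gamma$ is the standard complex normal law. Let $P$ be the projection on $e_0$, and let $H'$ be $H$ followed by the map $x\mapsto(1-2/|x|^2)x$. Define $M$ to be $(1-P)H'(\cdot)(1-P)$ together with the mass $P$ at the origin.

In the state $e_n$, the variable $|x|^2$ has a gamma law with shape $n_1+n_2+2$. Let $N$ be Poisson with mean $|a|^2$. Integrating over the phases of $x$ gives, for the estimate $\hat a$,

$$E|\hat a|^2=E\Big[1_{N\ge1}\Big(N-2+\frac4{N+1}\Big)\Big],\qquad E\hat a=a\,E\frac N{N+2}.$$

Since $|a|^2Eh(N)=E[Nh(N-1)]$, it follows that

$$E|\hat a-a|^2=E\Big[1_{N\ge1}\Big(2N-2+\frac{4-2N(N-1)}{N+1}\Big)\Big]=2(1-e^{-|a|^2}).$$

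Returning to the scale of $\theta$ gives the stated risk. It is below $c$ everywhere and vanishes at the origin. □

Note that the measure $\mu$ of Theorem 2 is obtained as a limit, and not in closed form. For $p\le2$ no model has a proper Bayes minimax procedure, since every minimax risk then equals $c$ while every proper prior has Bayes risk below $c$. For $p\ge5$ every model has one. Which models with $\Omega\ne0$ and $p=3$ or $4$ have one is not determined here.
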